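# SLICING REGRESSION: HOW MUCH ELLIPTICAL SYMMETRY IS NEEDED?

Claude

*Autonomous unpublished manuscript*

The slicing regression estimates the direction of $\beta$ in the model $y=g(\mathbf x'\beta,\varepsilon)$ without knowledge of $g$, provided that $\mathbf x$ is elliptically symmetric. For each fixed dimension $d\ge2$, we determine how far from elliptical symmetry a design with small bias can be. We assume only that $\mathbf x$ has a nonsingular covariance matrix, and we standardize it.

If the projection index of Duan and Li has average $\tau$ over all directions, the design is within Wasserstein distance $C_d\tau^{1/(d+1)}$ of a spherical design. Now take, in each direction, the largest bias over two-slice models that meet a minimal signal condition, and let $B$ be its root mean square. The distance is at most $C_dB^{2/(d+1)}$. If only monotone models are used, the exponent is $2/(d+3)$. For log-concave designs and arbitrary links, the total variation distance is at most $C_dB^{2/(d+3)}$.

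Explicit designs show that all four exponents are the best possible. Under bounded fourth moments, the largest Wasserstein departure from elliptical symmetry compatible with uniform $\sqrt n$-consistency over these two-slice models has exact order $n^{-1/(d+1)}$.

*Key words and phrases.* Elliptical symmetry, inverse regression, projection index, Radon transform, stability of characterizations, Wasserstein distance.

## 1. Introduction

Consider the general regression model

$$y=g(\mathbf x'\beta,\varepsilon),\qquad \varepsilon\text{ independent of }\mathbf x,\tag{1.1}$$

where $\mathbf x\in R^d$ and the link function $g$ is unknown. Duan and Li (1991) showed that the direction of $\beta$ can be recovered from the averages of $\mathbf x$ within slices of $y$; see also Li (1991). Their asymptotic theory assumes that the design distribution is elliptically symmetric.

For other designs they bounded the bias in terms of an eigenvalue $\tau(\beta)$, which measures the nonlinearity of $E(\mathbf x|\mathbf x'\beta)$. They proposed $\tau(\beta)$ as a projection index for departures from elliptical symmetry, with maximum $\tau^{\sup}$.

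The index vanishes in all directions only for elliptically symmetric designs [Hardin (1982), Eaton (1986)]. Hence the design condition cannot be removed if we want no bias in any direction. With $n$ observations, however, a bias below $n^{-1/2}$ is harmless. How asymmetric can a design be if its bias is this small? How much symmetry does a small value of the index guarantee?

The closest earlier results that we know are quantitative forms of the Cramér–Wold theorem. A small index forces the one-dimensional marginals to be close to each other (Lemma 2.2). The inequality of Bobkov and Götze (2024) then bounds the Wasserstein distance to a spherical law by a multiple of $(\tau^{\sup})^{1/(2d+2)}$ for standardized designs. For designs in a fixed ball it gives $(\tau^{\sup})^{1/(d+2)}$.

The second exponent is the most that a general comparison of marginals can give. Niles-Weed and Shkrob (2026), building on Carlier, Figalli, Mérigot and Wang (2025), proved that the Bobkov–Götze exponent on the ball is optimal. Zighem (2026) showed that stronger transport distances between the marginals do not improve it.

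We show that the correct exponent for the index is $1/(d+1)$. The bound needs no density and no moments beyond the second, and it holds with the average of $\tau(\beta)$ in place of the maximum. The improvement comes from the fact that the index also controls the rate at which the marginals change with the direction. We prove corresponding bounds in terms of the actual bias, so the conclusions concern the slicing regression itself and not only a bound for it.

Section 2 relates the bias to the index, and Section 3 states the stability bounds. Section 4 constructs designs which attain the exponents. One of them stays a fixed distance from spherical symmetry in total variation while its index tends to zero. Section 5 treats the sampling case. The longer proofs are in the Appendix.

REMARK 1.1. The dimension $d\ge2$ is fixed throughout. Unless indicated otherwise, $C$ and $c$ denote positive constants depending only on $d$. It is the exponents that are shown to be optimal, not the constants. Hall and Li (1993) studied a different regime, in which $d\to\infty$ and most directions have nearly linear regressions.

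## 2. Bias and the projection index

The slicing regression is affine equivariant. We therefore assume that the design distribution $P$ is *standardized*: $E\mathbf x=0$ and $\operatorname{Cov}(\mathbf x)=I$. We also take $|\beta|=1$.

For a unit vector $b$, let $\mathbf x_b=\mathbf x-(\mathbf x'b)b$. The index $\tau(b)$ is the largest eigenvalue of $\operatorname{Cov}[E(\mathbf x_b|\mathbf x'b)]$. With $\sigma$ the uniform probability measure on the unit sphere, let $\tau^{\rm av}=\int\tau\,d\sigma$. For a nonnegative function $B$ on the sphere, write

$$B^{\rm rms}=\Big(\int B^2\,d\sigma\Big)^{1/2},\qquad B^{\sup}=\sup_bB(b),$$

using the upper integral if necessary.

Given slices $s_1,\dots,s_H$ with probabilities $p_h>0$, let $v_h=E[\mathbf x1(y\in s_h)]$ and $\Gamma=\sum_hv_hv_h'/p_h$. The population slicing regression $\tilde\beta$ is a unit principal eigenvector of $\Gamma$, with eigenvalue $\lambda$. For a unit vector $\mathbf e\perp\beta$, Jensen's inequality gives $\lambda(\mathbf e'\tilde\beta)^2\le\mathbf e'\Gamma\mathbf e\le\tau(\beta)$. Hence

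$$\lambda\sin^2(\beta,\tilde\beta)\le\tau(\beta),\tag{2.1}$$

a weak form of Theorem 6.1 of Duan and Li (1991).

Two slices suffice for our converse results. A two-slice model is described by $\beta$ and the function $w(t)=\Pr(y\in s_1|\mathbf x'\beta=t)$. Every measurable $w$ with values in $[0,1]$ arises from some link. With $p=Ew(\mathbf x'\beta)$ and $v=E[\mathbf xw(\mathbf x'\beta)]$, we have

$$\tilde\beta\propto v,\qquad\lambda=\frac{|v|^2}{p(1-p)}.$$

A large bias is of little interest when there is almost no signal. We call a two-slice model *informative* if

$$\lambda\ge\tfrac19(E|\mathbf x'\beta|)^2.\tag{2.2}$$

For the normal design the right-hand side is about $0.07$. We call the model *monotone* if $w$ is nondecreasing; this is the stochastic monotonicity condition in Appendix A of Duan and Li (1991). Define

$$\begin{aligned}B_1(\beta)&=\sup\sin(\beta,\tilde\beta)\quad\text{over informative models},\\ B_2(\beta)&=\sup\sin(\beta,\tilde\beta)\quad\text{over informative monotone models}.\end{aligned}$$

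We compare these biases with two simpler quantities. Let $\Psi_1$ be the class of continuous functions from $R$ to $[-1,1]$, and let $\Psi_2$ consist of its nondecreasing members. Put

$$\delta_m(b)=\sup_{\psi\in\Psi_m}\big|E[\mathbf x_b\,\psi(\mathbf x'b)]\big|,\qquad m=1,2.$$

These functions of $b$ are lower semicontinuous.

LEMMA 2.1. *For every standardized design, $\delta_2\le\delta_1\le\tau^{1/2}\le1$ and $\delta_m\le6B_m$. If $E|\mathbf x|^4\le K$, every informative model has $|v|\ge c_K>0$, and $B_m\le\delta_m/c_K$.*

PROOF. The first assertion follows from the Cauchy–Schwarz inequality.

Let $t=\mathbf x'\beta$ and $\psi\in\Psi_m$. Consider the two models

$$w_0(t)=\tfrac12+\tfrac13\operatorname{sign}(t),\qquad w_1(t)=w_0(t)+\tfrac16\psi(t).$$

Both are monotone if $m=2$. Both have $\beta'v\ge E|t|/6$, so they are informative because $\lambda\ge4|v|^2$. Since $|v|\le1/2$, the component of each $v$ orthogonal to $\beta$ has length at most $B_m(\beta)/2$. The two components differ by $E[\mathbf x_\beta\psi(t)]/6$. Hence $\delta_m\le6B_m$.

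Now assume $E|\mathbf x|^4\le K$. Hölder's inequality gives $E|t|\ge K^{-1/2}$ and $|v|\le K^{1/4}p_*^{3/4}$, where $p_*=\min(p,1-p)$. An informative model therefore satisfies

$$1/(9K)\le\lambda\le2K^{1/2}p_*^{1/2}.$$

This bounds $p_*$ and $|v|^2=\lambda p(1-p)$ from below.

It remains to check that $|E[\mathbf x_\beta w(t)]|\le\delta_m(\beta)$. For $m=1$, approximate $w(t)$ in mean square by continuous functions. For $m=2$, write $w=\int_0^11(w>s)\,ds$, and note that each integrand is a pointwise limit of members of $\Psi_2$. □

Let $W_1$ denote the Wasserstein distance, that is, the largest difference between the expectations of a 1-Lipschitz function. For unit vectors $b$ and $\omega$, let

$$\Delta_m(b,\omega)=\sup_U|EU(\mathbf x'b)-EU(\mathbf x'\omega)|,$$

where $U$ ranges over the primitives of members of $\Psi_m$. Thus $\Delta_1$ is the $W_1$ distance between the two marginals.

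LEMMA 2.2. *We have $\Delta_m\le\pi\delta_m^{\sup}$, and for $0<r\le2$,*

$$\iint_{|b-\omega|\le r}\Delta_m(b,\omega)^2\,d\sigma(b)\,d\sigma(\omega)\le Cr^{d+1}(\delta_m^{\rm rms})^2.\tag{2.3}$$

PROOF. Let $b_s$, $0\le s\le1$, trace a shortest arc from $b$ to $\omega$ at constant speed $\theta$. Then $\theta\le\pi|b-\omega|/2$. The derivative of $EU(\mathbf x'b_s)$ is $E[(\mathbf x'\dot b_s)\psi(\mathbf x'b_s)]$, and $\dot b_s\perp b_s$. Hence

$$\Delta_m(b,\omega)\le\theta\int_0^1\delta_m(b_s)\,ds.$$

The restriction of $\sigma\times\sigma$ to $\{|b-\omega|\le r\}$ has mass at most $Cr^{d-1}$. For each $s$, its image under $(b,\omega)\mapsto b_s$ is rotation invariant, and so is a multiple of $\sigma$. Squaring the last display and integrating gives (2.3). □

## 3. Stability of elliptical symmetry

Let $\bar P$ be the distribution of $O\mathbf x$, where $O$ is an independent, uniformly distributed orthogonal matrix. This is the spherical design with the same radial distribution as $P$.

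For every spherical $Q$, convexity gives $W_1(\bar P,Q)\le W_1(P,Q)$. Therefore

$$W_1(P,\bar P)\le2W_1(P,Q).\tag{3.1}$$

The same holds for the total variation norm $\|\cdot\|_{\rm TV}$. Up to a factor of two, $\bar P$ is thus the spherical design nearest to $P$.

THEOREM 3.1. *Every standardized design in $R^d$, $d\ge2$, satisfies*

$$W_1(P,\bar P)\le C(\tau^{\rm av})^{1/(d+1)},\tag{3.2}$$

$$W_1(P,\bar P)\le C(B_1^{\rm rms})^{2/(d+1)},\tag{3.3}$$

$$W_1(P,\bar P)\le C(B_2^{\rm rms})^{2/(d+3)}.\tag{3.4}$$

No bound of this kind holds in total variation; see Theorem 4.2. One does hold under a shape restriction.

THEOREM 3.2. *Every standardized log-concave design in $R^d$, $d\ge2$, satisfies*

$$\|P-\bar P\|_{\rm TV}\le C(B_1^{\rm rms})^{2/(d+3)}.\tag{3.5}$$

Both theorems rest on a bound for the asymmetry that is visible at a given resolution. Let

$$\nu=P-\bar P,\qquad\gamma_1=\frac{d+1}2,\qquad\gamma_2=\frac{d+3}2.$$

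PROPOSITION 3.3. *Let $k$ be a smooth, compactly supported function on $R^d$. Let $f$ be measurable, with $|f|\le1$ and $f(x)=0$ for $|x|>R$. For every standardized design, every $h>0$ and $m=1,2$,*

$$\Big|\iint f(x+hRz)\,k(z)\,dz\,d\nu(x)\Big|\le C_{d,k}\,\delta_m^{\rm rms}\,R^{-1}h^{-\gamma_m}.\tag{3.6}$$

The three proofs are given in the Appendix.

REMARK 3.1. For $m=2$, (3.6) comes from the classical Plancherel estimate for the Radon transform [Natterer (1986)]. For $m=1$, the Plancherel argument of Bobkov and Götze (2024) loses an extra factor $h^{-1/2}$.

To remove this factor at frequency $N$, we average the marginals over caps of directions of radius $N^{-1/2}$. Lemma 2.2 controls the error of the averaging. What remains is a sum of wave packets, which we estimate in $L^1$. The decomposition into caps and the packet estimate are taken from Fefferman (1973) and Seeger, Sogge and Stein (1991).

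## 4. Extremal designs

### 4.1. A perturbation formula

Both examples have densities of the form

$$p(x)=p_0(x)+x_1x_2\,\rho(|x|^2/2),\qquad\int x_1^2x_2^2\,\rho(|x|^2/2)\,dx=0.\tag{4.1}$$

Here $p_0$ is a spherical density with finite variance, and $\rho$ is bounded and decays exponentially. By symmetry and the side condition, $p$ has the same mean and covariance matrix as $p_0$. Its average over rotations is $p_0$.

LEMMA 4.1. *Let $A(u)=\int_{R^{d-1}}z_1^2\,\rho(u+|z|^2/2)\,dz$. For orthogonal unit vectors $b,\mathbf e$ and bounded measurable $\psi$,*

$$E[(\mathbf x'\mathbf e)\psi(\mathbf x'b)]=(b_1\mathbf e_2+b_2\mathbf e_1)\int\psi(t)\,t\,A(t^2/2)\,dt.\tag{4.2}$$

PROOF. The spherical part contributes zero. Write $x=tb+z$ with $z\perp b$. The part of $x_1x_2$ that is odd in $z$ is $t(b_1z_2+b_2z_1)$. The integral of $zz'\rho(t^2/2+|z|^2/2)$ over $b^\perp$ is $A(t^2/2)$ times the projection onto $b^\perp$. This gives (4.2). □

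The factor $b_1\mathbf e_2+b_2\mathbf e_1$ is at most one in absolute value.

### 4.2. An oscillating normal design

Let $\phi_d$ be the standard normal density on $R^d$. For $N\ge2$, put $\kappa=2-iN$ and choose $\vartheta$ so that $\operatorname{Re}(e^{i\vartheta}\kappa^{-(d+4)/2})=0$. Let $P_N$ have density $\phi_d\,(1+f_N)$, where

$$f_N(x)=x_1x_2\,e^{-|x|^2/2}\cos(N|x|^2/2+\vartheta).\tag{4.3}$$

Since $|f_N|\le1/e$, this density lies between $0.6\,\phi_d$ and $1.4\,\phi_d$. It is analytic and centrally symmetric.

THEOREM 4.2. *The design $P_N$ is standardized, $\bar P_N$ is standard normal, and*

$$\tau^{\sup}\le N^{-(d+1)},\qquad B_1^{\sup}\le CN^{-(d+1)/2},\qquad B_2^{\sup}\le CN^{-(d+3)/2}.$$

*On the other hand,*

$$W_1(P_N,\bar P_N)\ge c/N,\qquad\|P_N-\bar P_N\|_{\rm TV}\ge c.$$

*For $N\ge C$, we also have $W_1(P_N,Q)\ge c/N$ for every elliptically symmetric $Q$, whatever its center and shape.*

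Thus none of the exponents in Theorem 3.1 can be increased, even if the averages over directions are replaced by suprema. By (2.1), the design $P_N$ gives $\lambda\sin^2(\beta,\tilde\beta)\le N^{-(d+1)}$ for every direction, link and partition.

PROOF. The density has the form (4.1) with $\rho(u)=(2\pi)^{-d/2}\operatorname{Re}(e^{i\vartheta}e^{-\kappa u})$. The side condition holds by the choice of $\vartheta$. A Gaussian integral gives

$$A(u)=(2\pi)^{-1/2}\operatorname{Re}\big(e^{i\vartheta}\kappa^{-(d+1)/2}e^{-\kappa u}\big).$$

Every marginal density is at least $0.6\,\phi_1$. Hence (4.2) yields

$$\tau(b)\le\int\frac{t^2A(t^2/2)^2}{0.6\,\phi_1(t)}\,dt\le\frac{3^{-3/2}}{0.6}\,|\kappa|^{-(d+1)}\le N^{-(d+1)}.$$

For every real $s$,

$$\Big|\int_s^\infty tA(t^2/2)\,dt\Big|=\Big|\int_{s^2/2}^\infty A(u)\,du\Big|\le(2\pi)^{-1/2}N^{-(d+3)/2}.$$

If $\psi\in\Psi_2$, then $(1+\psi)/2$ is a mixture of constants and indicators of half-lines. Therefore $\delta_2^{\sup}\le N^{-(d+3)/2}$. The fourth moments are bounded in $N$, so Lemma 2.1 gives the bounds on $B_1$ and $B_2$.

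For the lower bounds we use $f_N$ as a test function. It satisfies $|f_N|\le1$ and $|\nabla f_N|\le2N$. Since $|3-2iN|\ge5$,

$$\int f_N\,d(P_N-\bar P_N)=\tfrac12\Big[3^{-(d+4)/2}+\operatorname{Re}\big(e^{2i\vartheta}(3-2iN)^{-(d+4)/2}\big)\Big]\ge c.$$

This proves both bounds for $\bar P_N$.

Finally, let $Q$ be elliptically symmetric with $\eta=W_1(P_N,Q)<\infty$. Write $Q$ as the law of $\mu+M\mathbf z$, where $M$ is symmetric and nonnegative definite, and $\mathbf z$ is spherical with $E|z_1|=1$. Then $|\mu|\le\eta$. For a unit vector $b$, the number $|Mb|=E|b'M\mathbf z|$ is within $2\eta$ of $E|\mathbf x'b|$.

By Lemma 2.2, all eigenvalues of $M$ are therefore within $2\eta+\pi\delta_1^{\sup}$ of $a=E|x_1|$. Since $E|\mathbf z|\le d$, the law $Q$ is within $C(\eta+\delta_1^{\sup})$ of the spherical law of $a\mathbf z$. Now (3.1) gives

$$c/N\le C\big(\eta+N^{-(d+1)/2}\big).$$

The last assertion follows because $(d+1)/2>1$. □

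### 4.3. A log-concave design

A log-concave density cannot oscillate as (4.3) does. The second example confines the asymmetry to a thin layer in which the density falls steeply.

THEOREM 4.3. *For every $N\ge1$, there is a standardized, centrally symmetric, log-concave design with*

$$B_1^{\sup}\le CN^{-(d+3)/2},\qquad\|P-\bar P\|_{\rm TV}\ge c/N.$$

*Hence the exponent in Theorem 3.2 cannot be increased.*

PROOF. Fix nonzero smooth functions $H_1,H_2$ with disjoint compact supports in $(1,2)$. Let $G$ be the derivative of order $d+2$ of $H_1\cos\vartheta+H_2\sin\vartheta$. With $u=N(|x|^2-1)/2$, put

$$p(x)=Z^{-1}\big[\exp(-u_+^2)+\eta\,x_1x_2\,G(u)\big],\qquad Z=\int\exp(-u_+^2)\,dx.$$

Choose $\vartheta$ so that the side condition in (4.1) holds. Uniformly in $N$ and $\vartheta$, we have $c\le Z\le C$ and $\int|G|\ge c$.

We first choose $\eta$ to make $p$ log-concave. Up to an additive constant,

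$$-\log p=u_+^2-\log(1+\eta T),\qquad T=x_1x_2\,G(u)\,e^{u^2}.$$

For a unit vector $\mathbf e$, let $\Lambda=N^2(x'\mathbf e)^2+N$. On the shell $1\le u\le2$ we have $|x|^2\le5$. Differentiation in the direction $\mathbf e$ gives, on this shell,

$$\partial_{\mathbf e}^2(u^2)\ge2\Lambda,\qquad|T|\le C,\qquad|\partial_{\mathbf e}T|^2+|\partial_{\mathbf e}^2T|\le C\Lambda.$$

Fix $\eta>0$ small enough, depending only on $d$. Then $p>0$, and $-\log p$ has a positive definite Hessian on the shell. Outside the support of $T$, it agrees up to a constant with the convex function $u_+^2$. It is thus locally convex everywhere, and hence convex.

Integration in polar coordinates gives

$$\|P-\bar P\|_{\rm TV}=\eta Z^{-1}\int|x_1x_2G(u)|\,dx\ge c/N.$$

It also gives

$$A(r)=c\,\eta Z^{-1}N^{-(d+1)/2}A_0\big(N(r-\tfrac12)\big),\qquad A_0(s)=\int(t-s)_+^{(d-1)/2}G(t)\,dt.$$

The function $A_0$ vanishes for $s\ge2$ and is bounded on $[0,2]$. For $s\le0$, integrating by parts $d+2$ times gives $|A_0(s)|\le C(1+|s|)^{-2}$. By (4.2),

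$$\delta_1^{\sup}\le2\int_0^\infty|A(r)|\,dr\le CN^{-(d+3)/2}.$$

The covariance matrix is a multiple of $I$, and the multiple lies between $c$ and $C$. Standardizing therefore changes $\delta_1$ by a bounded factor, and it does not affect the total variation. The fourth moments are bounded, so Lemma 2.1 completes the proof. □

REMARK 4.1. Within the log-concave class, we claim optimality only for (3.5). We do not determine the best total variation exponents for $\tau$ or $B_2$ in that class.

## 5. Asymptotic theory

We now let the design depend on the sample size. Let $\hat\beta$ be the slicing regression estimate based on the sample covariance matrix $\hat\Sigma$, with each slice weighted by its sample proportion. We say that it is *uniformly $\sqrt n$-consistent* along the designs $P^{(n)}$ if

$$\sin(\hat\beta,\beta_n)=O_p(n^{-1/2})$$

for every sequence of informative two-slice models $(\beta_n,w_n)$.

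THEOREM 5.1. *Let $P^{(n)}$ be standardized designs with bounded fourth moments.*

(i) *Uniform $\sqrt n$-consistency implies $W_1(P^{(n)},\bar P^{(n)})=O(n^{-1/(d+1)})$.*

(ii) *If it is required only for monotone models, it implies $W_1(P^{(n)},\bar P^{(n)})=O(n^{-1/(d+3)})$.*

(iii) *For log-concave designs, uniform $\sqrt n$-consistency implies $\|P^{(n)}-\bar P^{(n)}\|_{\rm TV}=O(n^{-1/(d+3)})$.*

*In each case, some sequence of designs satisfies the hypotheses and attains the stated order.*

PROOF. With two slices, $\hat\beta\propto\hat\Sigma^{-1}\hat v$, where $\hat v$ is the sample covariance between $\mathbf x$ and the slice indicator. Chebyshev's inequality gives $\hat\Sigma^{-1}\hat v-v=O_p(n^{-1/2})$, and Lemma 2.1 bounds $|v|$ away from zero.

The consistency requirement is therefore equivalent to $B_m^{\sup}=O(n^{-1/2})$, with $m=2$ in (ii) and $m=1$ otherwise. The upper bounds follow from Theorems 3.1 and 3.2.

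For attainment, take $N$ of order $n^{1/(d+1)}$ in Theorem 4.2 for (i). Take $N$ of order $n^{1/(d+3)}$ in Theorems 4.2 and 4.3 for (ii) and (iii), respectively. □

Just inside the boundary in (i), the limiting distribution can also be preserved.

THEOREM 5.2. *Fix a model (1.1) and a finite partition such that, under the standard normal design, all $p_h>0$ and $\lambda>0$. Normalize the estimate by $\hat\beta'\hat\Sigma\hat\beta=1$ and $\hat\beta'\hat\Sigma\beta>0$. If $N_n/n^{1/(d+1)}\to\infty$, then $\sqrt n(\hat\beta-\beta)$ has the same limiting distribution under the designs $P_{N_n}$ of Section 4.2 as under the standard normal design.*

PROOF. Let $T$ be the vector that lists the variables $1(y\in s_h)$, $\mathbf x1(y\in s_h)$ and $\mathbf x\mathbf x'$. Under the normal design the principal eigenvalue is simple. Hence $\hat\beta$ is a smooth function of the sample mean of $T$, in a neighborhood of the normal expectation of $T$.

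Apply the Riemann–Lebesgue lemma to (4.3), in the variable $|x|^2$. It shows that the mean and covariance matrix of $T$ under $P_N$ converge to their values under the normal design. The third absolute moments are bounded.

Lyapunov's central limit theorem and the delta method now give the asserted limit for $\sqrt n(\hat\beta-\tilde\beta_n)$, where $\tilde\beta_n$ is the population value under $P_{N_n}$. By (2.1) and Theorem 4.2,

$$|\tilde\beta_n-\beta|=O\big(N_n^{-(d+1)/2}\big)=o(n^{-1/2}).\qquad\square$$

## APPENDIX

### Technical proofs

We write $\hat\nu(\xi)=\int e^{i\xi'x}\,d\nu(x)$. Lemma 2.2 and the next lemma use only that $\mathbf x$ has mean zero and finite second moments. We may therefore apply them after rescaling $\mathbf x$.

LEMMA A.1. *Let $a$ be smooth and supported in $\{1/2\le|\xi|\le2\}$, with all derivatives of orders $0$ through $d+3$ bounded by one. For $N>0$, put*

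$$F(x)=\int e^{-i\xi'x}a(\xi/N)\,\hat\nu(\xi)\,d\xi.$$

*Then $\int_{|x|\le1}|F|\le C\delta_m^{\rm rms}N^{\gamma_m}$ for $m=1,2$.*

PROOF. *Step 1. Reduction to marginals.* Let $\mu_b$ be the law of $\mathbf x'b$. Every marginal of $\bar P$ equals $\bar\mu=\int\mu_\omega\,d\sigma(\omega)$. Define

$$D_{1,b}(s)=(\mu_b-\bar\mu)\big((s,\infty)\big),\qquad D_{2,b}(s)=\int(t-s)_+\,d(\mu_b-\bar\mu)(t).$$

Both functions are integrable, because the two laws have equal means and finite variances. Integration by parts gives

$$\hat\nu(rb)=(ir)^m\int e^{irs}D_{m,b}(s)\,ds.\tag{A.1}$$

We have $\|D_{1,b}\|_1=W_1(\mu_b,\bar\mu)\le\int\Delta_1(b,\omega)\,d\sigma(\omega)$. The function $t\mapsto(t-s)_+$ is a uniform limit of primitives of members of $\Psi_2$, so also $\|D_{2,b}\|_\infty\le\int\Delta_2(b,\omega)\,d\sigma(\omega)$. Lemma 2.2 with $r=2$ yields

$$\int\|D_{1,b}\|_1^2\,d\sigma\le C(\delta_1^{\rm rms})^2,\qquad\int\|D_{2,b}\|_\infty^2\,d\sigma\le C(\delta_2^{\rm rms})^2.\tag{A.2}$$

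In polar coordinates,

$$F(x)=c\iint L_b(s-b'x)\,D_{m,b}(s)\,ds\,d\sigma(b),\tag{A.3}$$

where $L_b(s)=\int_0^\infty e^{irs}a(rb/N)(ir)^mr^{d-1}\,dr$. Repeated integration by parts gives

$$|L_b(s)|\le CN^{d+m}(1+N|s|)^{-d-3}.\tag{A.4}$$

For either $m$, (A.2)–(A.4) imply $|F|\le CN^{d+1}\delta_m^{\rm rms}$. Since $d+1\ge\gamma_m$, this proves the lemma for $N\le16$. From now on, $N>16$.

*Step 2. The case $m=2$.* For $|x|\le1$, the part of (A.3) with $|s|>2$ is at most $C\delta_2^{\rm rms}$, by (A.2) and (A.4). For the remaining part, apply Plancherel's theorem first in $R^d$ and then in the radial variable. Its squared $L^2$ norm is at most

$$CN^{d+3}\iint\Big|\int_{-2}^2e^{irs}D_{2,b}(s)\,ds\Big|^2dr\,d\sigma(b)\le CN^{d+3}(\delta_2^{\rm rms})^2.$$

The Cauchy–Schwarz inequality on the unit ball completes this case.

*Step 3. Averaging over caps when $m=1$.* Let $\alpha=N^{-1/2}$, and let $\{\omega_j\}$ be a maximal $\alpha$-separated subset of the sphere. Fix a smooth $\chi:R^d\to[0,1]$ which equals one on the unit ball and vanishes outside the ball of radius two. On the sphere, put

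$$\chi_j(b)=\frac{\chi((b-\omega_j)/\alpha)}{\sum_l\chi((b-\omega_l)/\alpha)}.$$

The denominator is at least one and has at most $C$ nonzero terms. Hence $\sum_j\chi_j=1$ and $\sigma_j:=\int\chi_j\,d\sigma\ge c\alpha^{d-1}$. Define

$$D_j=\sigma_j^{-1}\int D_{1,\omega}\,\chi_j(\omega)\,d\sigma(\omega),\qquad V(rb)=\sum_j\chi_j(b)\,ir\int e^{irs}D_j(s)\,ds.$$

By (A.1), $V(rb)$ is the average of $\hat\nu(r\omega)$ with respect to the probability density $\omega\mapsto\sum_j\chi_j(b)\chi_j(\omega)/\sigma_j$. This density is at most $C\alpha^{1-d}$, and it vanishes unless $|b-\omega|\le4\alpha$. Moreover,

$$|\hat\nu(rb)-\hat\nu(r\omega)|\le r\Delta_1(b,\omega).$$

Jensen's inequality and (2.3) give

$$\int|\hat\nu(rb)-V(rb)|^2\,d\sigma(b)\le Cr^2\alpha^2(\delta_1^{\rm rms})^2.$$

It follows that

$$\int|a(\xi/N)|^2\,|\hat\nu(\xi)-V(\xi)|^2\,d\xi\le CN^{d+1}(\delta_1^{\rm rms})^2.$$

By Plancherel's theorem and the Cauchy–Schwarz inequality, replacing $\hat\nu$ by $V$ changes $F$ by at most $CN^{(d+1)/2}\delta_1^{\rm rms}$ in $L^1$ of the unit ball.

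*Step 4. The wave packets.* After this replacement, $F(x)$ becomes $\sum_j\int D_j(s)K_{j,s}(x)\,ds$, where

$$K_{j,s}(x)=\int e^{-i\xi'x}\,i|\xi|\,e^{is|\xi|}\chi_j(\xi/|\xi|)\,a(\xi/N)\,d\xi.$$

By (A.2),

$$\sum_j\|D_j\|_1\le C\alpha^{1-d}\int\|D_{1,\omega}\|_1\,d\sigma\le CN^{(d-1)/2}\delta_1^{\rm rms}.$$

It therefore suffices to show that

$$\int_{|x|\le1}|K_{j,s}|\le CN\quad\text{for all }j\text{ and }s.\tag{A.5}$$

For $|s|>2$ this follows from (A.4), since $K_{j,s}(x)=c\int\chi_j(b)L_b(s-b'x)\,d\sigma(b)$.

Let $|s|\le2$, and take $\omega_j$ as the first coordinate axis. Substitute $\xi=(Nu_1,N^{1/2}u_*)$ with $u_*\in R^{d-1}$, and put $\ell=(u_1^2+\alpha^2|u_*|^2)^{1/2}$. On the support of the integrand we have $1/4\le u_1\le2$ and $|u_*|\le4$. Direct calculation gives

$$|\xi|=N\ell,\qquad\xi/N=(u_1,\alpha u_*),\qquad|\xi|-\xi_1=\frac{|u_*|^2}{\ell+u_1},$$

$$\frac{\xi/|\xi|-\omega_j}{\alpha}=\Big(-\frac{\alpha|u_*|^2}{\ell(\ell+u_1)},\ \frac{u_*}{\ell}\Big).$$

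These formulas show that

$$J(u)=\ell\,e^{is(|\xi|-\xi_1)}\chi_j(\xi/|\xi|)\,a(\xi/N)$$

is supported in a fixed bounded set and has derivatives through order $d+1$ bounded by $C$. Hence $|\hat J(z)|\le C(1+|z|)^{-d-1}$. Since

$$K_{j,s}(x)=iN\cdot N^{(d+1)/2}\,\hat J\big(N(s-x_1),\,-N^{1/2}x_*\big),$$

we obtain $\|K_{j,s}\|_1=N\|\hat J\|_1\le CN$. This proves (A.5). □

PROOF OF PROPOSITION 3.3. Replacing $\mathbf x$ by $\mathbf x/R$ divides $\delta_m$ by $R$, so we may take $R=1$. The left-hand side of (3.6) is then at most the $L^1$ norm, on the unit ball, of

$$(2\pi)^{-d}\int e^{-i\xi'x}\,\hat k(h\xi)\,\hat\nu(\xi)\,d\xi.$$

Choose a smooth $\zeta$ supported in $\{1/2\le|\xi|\le2\}$ such that $\sum_N\zeta(\xi/N)=1$ for $\xi\ne0$. Here $N$ runs over all integer powers of two.

Since $\hat k$ is a Schwartz function, the derivatives of $u\mapsto\zeta(u)\hat k(hNu)$ through order $d+3$ are bounded by $C_{d,k}(1+hN)^{-d-3}$. Lemma A.1 now bounds the norm by

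$$C_{d,k}\,\delta_m^{\rm rms}\sum_NN^{\gamma_m}(1+hN)^{-d-3}\le C_{d,k}\,\delta_m^{\rm rms}\,h^{-\gamma_m}.\qquad\square$$

PROOF OF THEOREM 3.1. Write $\delta=\delta_m^{\rm rms}$ and $\gamma=\gamma_m$, and note that $\gamma>1$. By Lemma 2.1, it suffices to prove $W_1(P,\bar P)\le C\delta^{1/\gamma}$. If $\delta=0$, run the argument with an arbitrary positive number in its place.

Let $f$ be 1-Lipschitz with $f(0)=0$. A smooth dyadic partition of unity gives $f=\sum_{j\ge0}f_j$. With $R=2^j$, the function $f_j$ is $C$-Lipschitz, satisfies $|f_j|\le R$ and vanishes for $|x|>R$. For $j\ge1$ it also vanishes for $|x|<R/4$.

Fix a smooth probability density $\varphi$ supported in $\{|z|\le1/8\}$. For $0\le h\le1$, put

$$I(h)=\iint f_j(x+hRz)\,\varphi(z)\,dz\,d\nu(x).\tag{A.6}$$

Proposition 3.3, applied to $f_j/R$, gives $|I(1)|\le C\delta$. The function $I$ is Lipschitz, and for $h>0$,

$$\frac{dI}{dh}=R\sum_{l=1}^d\iint(\partial_lf_j)(x+hRz)\,z_l\varphi(z)\,dz\,d\nu(x).$$

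Proposition 3.3 with $k(z)=z_l\varphi(z)$ bounds this by $C\delta h^{-\gamma}$. Integrating from $h$ to $1$ gives $|I(h)|\le C\delta h^{1-\gamma}$.

For $j\ge1$, the integrand in (A.6) vanishes unless $|x|\ge R/8$. By Chebyshev's inequality, this set has probability at most $C/R^2$ under both $P$ and $\bar P$. Thus, for every $j\ge0$,

$$|I(0)-I(h)|\le Ch/R,\qquad|I(0)|\le C/R.$$

If $\delta R\le1$, take $h=(\delta R)^{1/\gamma}$. Otherwise use the last bound on $|I(0)|$. In both cases,

$$\Big|\int f_j\,d\nu\Big|=|I(0)|\le C\delta^{1/\gamma}R^{1/\gamma-1}.$$

Summing over $R=1,2,4,\dots$ proves the theorem. □

PROOF OF THEOREM 3.2. Let $p$ be the density of $P$. We use the known fact that every standardized log-concave density on $R^d$ satisfies $p(x)\le Ce^{-c|x|}$, with constants depending only on $d$; see Kim and Samworth (2016).

Let $f$ be measurable with $|f|\le1$. Let $S_0$ be the unit ball, and let $S_j=\{R/2<|x|\le R\}$ for $j\ge1$, where $R=2^j$. Define $I(h)$ by (A.6) with $f_j=f1_{S_j}$. Writing $\delta=\delta_1^{\rm rms}$, Proposition 3.3 gives

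$$|I(h)|\le C\delta h^{-(d+1)/2}/R.$$

The set $S_j$ is rotation invariant, and the density of $\bar P$ is an average of rotations of $p$. Hence, for $h\le1$,

$$|I(0)-I(h)|\le2\sup_{|z|\le hR/8}\int_{S_j}|p(x-z)-p(x)|\,dx.$$

We evaluate the last integral along lines parallel to $z$. On each such line $p$ is unimodal.

For $j\ge1$, the segments from $x\in S_j$ to $x-z$ lie in $\{|x|\ge R/4\}$. This set meets a line in at most two intervals. On each interval the variation of $p$ is at most twice its supremum, and so at most $Ce^{-cR}$. The integral along the line is therefore at most $C|z|e^{-cR}$. For $j=0$ the same bound holds because $p\le C$.

The lines that meet $S_j$ have a cross-section of volume $CR^{d-1}$. Hence

$$|I(0)-I(h)|\le ChR^de^{-cR}\le Ch/R.$$

Summing over $j$ gives

$$\|P-\bar P\|_{\rm TV}\le C\big(\delta h^{-(d+1)/2}+h\big).$$

Take $h=\delta^{2/(d+3)}\le1$, or let $h\to0$ if $\delta=0$, and apply Lemma 2.1. □
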